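# Compositional Models and Bayesian Networks: a coherence theorem for equivalence and inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equivalent structures of compositional models, or of Bayesian networks, are connected by local operations. By Chickering's proof of Meek's conjecture, so are two structures one of which includes the other. We show that both facts are the lowest-dimensional cases of one theorem. The operations are the edges of a natural cell complex. Over every order-convex family of equivalence classes, this complex is homotopy equivalent to the family itself, ordered by inclusion.

We deduce an explicit formula for the Möbius function of the inclusion order. We also prove that an open interval of this order has reduced homology in degree $i-2$ only if its ends admit a common ordering of the variables and differ by at most $1+\binom i2$ arrows. The case $i=1$ is Meek's conjecture. The case $i=2$ implies that any two maximal chains between two classes can be turned into each other by changing one class at a time. For a score consistent with a true structure, every non-empty superlevel set of the search space is contractible. For general positive distributions, the space of representing structures with bounded columns can have any finite homotopy type.

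*Keywords:* compositional model, Bayesian network, equivalence problem, inclusion problem, Meek's conjecture, permutohedron, Möbius function

## 1. Introduction

A distribution of many variables becomes manageable when it is assembled from small pieces. A compositional model [7] lists the pieces as a sequence of sets of variables, called its *structure*. A Bayesian network stores the same information in an acyclic directed graph. Both descriptions are redundant. Two structures are *equivalent* if they represent the same distributions, and one is *included* in another if the latter represents all distributions of the former.

Learning algorithms move through structures by local operations, so one needs to know how well these operations reflect the two relations. Kratochvíl [9] proved that equivalent compositional structures are connected by elementary operations. The graphical counterpart is due to Chickering [2]. Meek [12] conjectured that inclusion is generated by such operations together with additions of arrows. Kočka, Bouckaert and Studený [8] settled the case of one additional arrow. Chickering [3] proved the whole conjecture and derived from it the consistency of greedy equivalence search. Peña [15] gave another proof, based on adjacent transpositions.

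These results say that a transformation exists. They do not say how two transformations with the same ends are related, or whether a search space has holes that are caused only by the choice of operations. We call these questions the *coherence problem*. For the model with no independencies, the answer is classical: its orderings are the vertices of a convex polytope, the permutohedron.

We solve the problem for all *convex* families of equivalence classes, that is, families which contain every class lying between two of their members. Examples are a single class, an interval of the inclusion order, and the classes that represent a given distribution with at most $k$ arrows. The structures of such a family span a cell complex, and Theorem 5.2 states that this complex has the homotopy type of the family ordered by inclusion.

The theorem is useful in both directions. It lets us compute with the inclusion order, which is defined through distributions, by means of local operations (Theorem 6.3). It also determines the shape of search spaces from the inclusion order (Section 6.3). The results are structural, and no faster learning algorithm is claimed.

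The closest earlier work is [3]. Our Lemma 4.3 extends its main step from one arrow to a whole block of variables, and the choice of the variable $z$ used with it is adapted from there. Permutohedra were brought into structure learning in [13, 16], where the search results concern paths along edges. For a single class, our theorem is akin to the contractibility of the complex of free sets of a convex geometry [4]. We know of no earlier result on the higher homotopy or the Möbius function of the inclusion order. The proofs do not assume Meek's conjecture.

## 2. Basic concepts

Throughout, $N$ is a set of $n\ge1$ variables. Each takes finitely many values, and at least two.

### 2.1. Structures and their graphs

A *structure* is a sequence $(K_1,\dots,K_m)$ of sets, called *columns*, whose union is $N$. Put $S_i=K_i\cap(K_1\cup\dots\cup K_{i-1})$. The column $K_i$ *introduces* the variables of $K_i\setminus S_i$. The structure *represents* the distributions that are products of conditional distributions of $K_i\setminus S_i$ given $S_i$.

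A structure is *simple* if every column introduces exactly one variable. By the chain rule, every structure is equivalent to a simple one. A simple structure is the same thing as an ordering $\sigma$ of $N$ together with a graph whose arrows point forward in $\sigma$: the column of $v$ consists of $v$ and its parents.

Equivalence classes of structures are called *classes* and denoted by $P,Q,R$. We write $P\le Q$ if $Q$ represents every distribution that $P$ does. The greatest class, that of the structure $(N)$, is called *saturated*. A class *admits* an ordering if it contains a simple structure with this ordering.

The *skeleton* of a graph is obtained by forgetting directions. An *immorality* is a configuration $a\to v\leftarrow b$ with $a,b$ non-adjacent. A set is *ancestral* if it contains the parents of all its members, and $\mathrm{an}_G(B)$ is the least ancestral set of $G$ containing $B$. For an ancestral set $V$, the *moral graph* $G^m[V]$ joins two variables if they lie together in the column of some member of $V$.

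We use the following standard facts [10, 11, 14, 18].

**Assertion 2.1.**

1. *Two graphs belong to the same class iff they have the same skeleton and the same immoralities.*
2. *If $P\le Q$, then the skeleton of $P$ is contained in that of $Q$.*
3. *Let $G$ be a graph of $P$, and let $H$ be a graph of $Q$ with ordering $\alpha$. Let $B_v$ consist of $v$ and its predecessors in $\alpha$. Then $P\le Q$ iff, for every $v$, the parents of $v$ in $H$ separate $v$ from the rest of $B_v$ in $G^m[\mathrm{an}_G(B_v)]$.*

If $P$ admits $\sigma$, the corresponding graph is therefore the skeleton of $P$ directed by $\sigma$. Among classes admitting a common ordering, $\le$ is inclusion of skeletons.

### 2.2. Orderings with ties

A *face* is an ordered partition $\tau=(B_1,\dots,B_k)$ of $N$ into non-empty *blocks*. Faces in this sense are the faces of the permutohedron $\Pi$. The dimension of $\tau$ is $n-k$, its subfaces arise by splitting blocks, and its vertices are the orderings that refine it.

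A class *admits* $\tau$ if it admits all vertices of $\tau$. The set of such classes is denoted by $L_\tau$.

Call an undirected graph *$\tau$-uniform* if any two adjacent variables of one block have the same neighbours, apart from each other, in that block and in the earlier blocks. Equivalently, each block splits into mutually non-adjacent cliques, called *groups*, and the members of a group have the same neighbours in earlier blocks.

**Lemma 2.2.** *Taking skeletons is an order isomorphism from $L_\tau$ onto the set of $\tau$-uniform graphs.*

*Proof.* Direct a $\tau$-uniform graph by a vertex of $\tau$. In an immorality $a\to v\leftarrow b$, neither $a$ nor $b$ can lie in the block of $v$. So the immoralities do not depend on the chosen vertex, and all vertices give the same class.

Conversely, let $R\in L_\tau$, and let $v,w$ be adjacent variables of one block. Let $a\ne w$ be a neighbour of $v$ in the same or an earlier block, and suppose that $a$ is not adjacent to $w$. Placing $v$ last in its block creates the immorality $a\to v\leftarrow w$, while placing it first does not. This contradicts Assertion 2.1(1).

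The claim about the order was noted after Assertion 2.1. □

### 2.3. Topological tools

All complexes are finite polyhedral complexes. Two empty complexes count as homotopy equivalent. For a partially ordered set $\mathbb F$, the *order complex* $\Delta(\mathbb F)$ has the non-empty chains of $\mathbb F$ as its simplices. The following facts are standard; see [1] and [6, Section 4.G].

**Assertion 2.3.**

1. *If $\mathbb F$ has a least or a greatest element, then $\Delta(\mathbb F)$ is contractible.*
2. *Let $\varphi:\mathbb F\to\mathbb F$ be a closure, that is, an order-preserving idempotent map with $\varphi(R)\ge R$. Then $\Delta(\varphi(\mathbb F))$ is a deformation retract of $\Delta(\mathbb F)$.*
3. *Let $Y=\bigcup Y_i$ and $Y'=\bigcup Y_i'$ be finite unions of subcomplexes, and let a continuous map $f:Y\to Y'$ send each $Y_i$ into $Y_i'$. If $f:\bigcap_{i\in I}Y_i\to\bigcap_{i\in I}Y'_i$ is a homotopy equivalence for all non-empty $I$, then $f$ is a homotopy equivalence.*

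Let $Y$ be a subcomplex of a product $\mathcal B\times\mathcal C$. Its *fibre* $Y_b$ over a cell $b$ of $\mathcal B$ consists of the cells $c$ with $b\times c\in Y$. Fibres over cells of $\mathcal C$ are defined symmetrically.

**Lemma 2.4.**

1. *If $Y\subseteq Y'\subseteq\mathcal B\times\mathcal C$ and every inclusion $Y_b\subseteq Y'_b$ is a homotopy equivalence, then so is $Y\subseteq Y'$.*
2. *If all non-empty fibres $Y_b$ are contractible, then the projection of $Y$ onto its image in $\mathcal B$ is a homotopy equivalence.*

*Proof.* Let $b$ be a maximal cell of $\mathcal B$. Then $Y$ is the union of $b\times Y_b$ and of its part over the other cells. The two pieces meet in $\partial b\times Y_b$. Both claims follow from Assertion 2.3(3) by induction on the number of cells of $\mathcal B$. □

## 3. Complex of structures

**Definition 3.1.** For a family $\mathbb F$ of classes, the *complex of structures* $X(\mathbb F)\subseteq\Pi\times\Delta(\mathbb F)$ consists of the cells $\tau\times c$, where $\tau$ is a face and $c$ is a non-empty chain in $\mathbb F\cap L_\tau$.

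The vertices of $X(\mathbb F)$ are exactly the simple structures whose class lies in $\mathbb F$. A cell of $\Pi\times\Delta(\mathbb F)$ belongs to $X(\mathbb F)$ as soon as all its vertices do. By Lemma 2.2, the edges are of three kinds.

- Two consecutive non-adjacent variables are exchanged together with their columns. This is the *constant transposition* of [9].
- Consecutive columns $S\cup\{v\},\,S\cup\{v,w\}$ are replaced by $S\cup\{w\},\,S\cup\{v,w\}$. This *reversal* is the covered arrow reversal of [2]. In the terms of [9], it consists of two box transpositions with a reduction and an extension between them.
- Arrows are added while the ordering is kept. In a convex family, they can be added one at a time without leaving the family.

**Example 3.2.** The class of $(\{u,v\},\{v,w\})$ admits the orderings $uvw$, $vuw$, $vwu$ and $wvu$. Its complex is a path with three edges. The complex of the saturated class on three variables is a full hexagon.

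**Example 3.3.** Let $P$ and $Q$ be the classes of
$$(\{1,2\},\{2,3\},\{3,4\},\{4,5\})\quad\text{and}\quad(\{1,3,5\},\{1,2,3\},\{3,4,5\}).$$
Then $P<Q$. An ordering admitted by $P$ ends with $1$ or $5$, and one admitted by $Q$ ends with $2$ or $4$. Hence $X(\{P,Q\})$ is disconnected, although $\Delta(\{P,Q\})$ is an edge. So convexity cannot be omitted from the main theorem.

The next lemma moves one variable by one position. We say that $v$ is *before* $x$ in a face if $v$ lies in a strictly earlier block.

**Lemma 3.4.** *Let $Y$ be a subcomplex of $\Pi\times\Delta(\mathbb F)$, let $x\in N$, and let $0\le j\le n-2$. Assume the following.*

- *In every cell of $Y$, at least $j$ variables are before $x$.*
- *If $\{x\}$ is a block of a cell of $Y$ and exactly $j$ variables are before it, then merging $\{x\}$ with the next block gives a cell of $Y$.*

*Then $Y$ collapses onto the subcomplex of cells with at least $j+1$ variables before $x$. The same holds for subcomplexes of $\Pi$, and with left and right interchanged.*

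*Proof.* Consider the cells with exactly $j$ variables before $x$. Every cell containing one of them is also of this kind. They fall into pairs
$$(\dots,\{x\},T,\dots)\times c\ \subset\ (\dots,\{x\}\cup T,\dots)\times c .$$
A cell of the second form has exactly one facet of the first form, namely its partner. Remove the pairs in order of decreasing dimension. When a pair is removed, its larger cell is the only remaining cell that properly contains the smaller one. Each removal is thus an elementary collapse. □

## 4. Coherence problem

In this section, $\mathbb F$ is a convex family with a greatest member $Q$. We fix an ordering $\alpha$ admitted by $Q$ and denote its last variable by $y$. The aim is to move $y$ to the end in all structures of $X(\mathbb F)$ simultaneously. Moving $y$ may force new arrows, and we must ensure that they never lead outside $\mathbb F$.

Fix a partition $N=A\cup\{y\}\cup M$ with $M\neq\emptyset$. An *$A$-face* is a subface of $(A,\{y\},M)$, where $A$ is omitted if empty. For an $A$-face $\tau$, let $T(\tau)$ be the block following $\{y\}$, and let $\tau^+$ arise by merging these two blocks.

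### 4.1. Completion

**Definition 4.1.** Let $\tau$ be an $A$-face and $R\in L_\tau$. Let $C$ consist of $y$ and its neighbours in $T(\tau)$. Let $S$ be the set of variables of $A$ adjacent to some member of $C$. Add to the skeleton of $R$ all edges inside $C$ and all edges between $C$ and $S$. The class in $L_{\tau^+}$ with this skeleton is the *completion* $R^\tau$.

To see that this class exists, note that each group of $T(\tau)$ is either contained in $C$ or has no neighbour in $C$. So the new graph is $\tau^+$-uniform, with $C$ as one of its groups.

**Lemma 4.2.** *Let $\tau$ be an $A$-face, $\tau'$ a subface of $\tau$, and $R\in L_\tau$.*

1. *$R\le R^\tau$, with equality iff $R\in L_{\tau^+}$.*
2. *If $R'\in L_{\tau'}$ and $R'\le R$, then $(R')^{\tau'}\le R^\tau$.*
3. *If $T(\tau')=T(\tau)$, then $R^{\tau'}=R^\tau$.*

*Proof.* All classes involved admit the vertices of $\tau'$, so it suffices to compare skeletons. If $R\in L_{\tau^+}$, then $C$ is already a group and no edge is added. The sets $C$ and $S$ depend only on $T(\tau)$ and on the skeleton, and they grow with both. □

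### 4.2. Completions that stay below Q

Let $d$ be the member of $M$ that comes first in $\alpha$.

**Lemma 4.3.** *Let $R$ admit an $A$-face $\tau=(\dots,\{y\},T\cup\{z\},\dots)$, where $z\notin T$. Assume that the skeleton of $R$ has a path from $z$ to $d$, possibly of length zero, each step of which leads to a later block. Put $\tau_1=(\dots,\{y\},T,\{z\},\dots)$ and $R_1=R^{\tau_1}$ if $T\ne\emptyset$. Put $\tau_1=\tau$ and $R_1=R$ if $T=\emptyset$. Then*
$$R_1\le Q\quad\text{implies}\quad R^\tau\le Q .$$

*Proof.* If $z$ is not adjacent to $y$, then $R^\tau=R_1$. Assume that it is adjacent.

Let $C$ consist of $y$ and its neighbours in $T$, and put $C'=C\cup\{z\}$. Let $S'$ be the set of variables of $A$ adjacent in $R$ to a member of $C'$. The neighbours of $z$ in $T$ belong to its group. They are therefore adjacent to $y$ and lie in $C$.

Choose a vertex $\sigma_1$ of $\tau_1$, and let $G_1$ be the graph of $R_1$ with this ordering. Then

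$(*)$ in $G_1$, every member of $C'\setminus\{y\}$ is a child of $y$, and every member of $S'$ is a parent of $y$ or of $z$.

We verify the condition of Assertion 2.1(3) for $R^\tau$, knowing that it holds for $G_1$. Each single separation statement depends only on the class [18], so we may use a different graph of $R^\tau$ for each variable $v$.

Fix $v$, and put $B=B_v$ and $V=\mathrm{an}_{G_1}(B)$. If $B\subseteq A$, there is nothing to prove, because the graphs of $R_1$ and $R^\tau$ with ordering $\sigma_1$ coincide on the ancestral set $A$.

Otherwise $d\in B$. Indeed, $B$ is an initial segment of $\alpha$ that meets $M$ or contains $y$, and in the latter case $B=N$. The assumed path is directed in $G_1$, so $z\in V$, and then $y\in V$.

Since $C$ is a clique of $G_1$ and $V$ is ancestral, $C\cap V$ is an initial segment of $C$ in $\sigma_1$. Move $z$ to the position directly after the last member of $C\cap V$. The resulting ordering is a vertex of $\tau$. Let $G_2$ be the graph of $R^\tau$ with this ordering.

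Variables outside $C'$ have the same columns in $G_1$ and $G_2$. In $G_2$, the column of a member of $C'\cap V$ is contained in
$$J=(C'\cap V)\cup S' .$$
By $(*)$ and $y,z\in V$, we have $J\subseteq V$, and every member of $J\setminus\{y\}$ is a neighbour of $y$ in $G_1^m[V]$. Consequently, $V$ is ancestral in $G_2$. Moreover, every edge of $G_2^m[V]$ that is missing from $G_1^m[V]$ joins two neighbours of $y$ in $G_1^m[V]$.

If $v=y$, the required separation says that all moral neighbours of $y$ are its parents in the graph of $Q$. It persists, since $y$ gains no neighbour.

If $v\ne y$, then $y\notin B$, so $y$ is not in the separating set. A path in $G_2^m[V]$ that avoids this set gives a walk in $G_1^m[V]$ that avoids it: replace each new edge by a detour through $y$. So the separation holds in $G_2^m[V]$, and hence in its subgraph $G_2^m[\mathrm{an}_{G_2}(B)]$. □

Let $X^A$ consist of the cells $\tau\times c$ of $X(\mathbb F)$ for which $\tau$ is an $A$-face. Let $Z^A\subseteq X^A$ consist of those for which $\tau^+\times c$ is also a cell of $X(\mathbb F)$. Both are subcomplexes.

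**Lemma 4.4.** *The inclusion $Z^A\subseteq X^A$ is a homotopy equivalence.*

*Proof.* Let $W$ consist of the cells $\tau\times c$ of $X^A$ with $(\max c)^\tau\le Q$. By Lemma 4.2, $W$ is a subcomplex and $Z^A\subseteq W\subseteq X^A$. We apply Lemma 2.4(1) to each of the two inclusions.

*I. The inclusion $Z^A\subseteq W$.* Take fibres over an $A$-face $\tau$. They are the order complexes of
$$\mathbb F\cap L_{\tau^+}\quad\text{and}\quad\{R\in\mathbb F\cap L_\tau: R^\tau\le Q\}.$$
For $R$ in the second set, $R\le R^\tau\le Q$, so $R^\tau\in\mathbb F$ by convexity. Thus $R\mapsto R^\tau$ is a closure on the second set, and its image is the first set. Assertion 2.3(2) applies.

*II. The inclusion $W\subseteq X^A$.* Take fibres over a chain $c$, and put $R=\max c$. The fibre $Y$ of $X^A$ consists of the $A$-faces admitted by all members of $c$. The fibre of $W$ is $W_c=\{\tau\in Y:R^\tau\le Q\}$.

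For a set $D$ of arrows, let $\Lambda(D)$ be the complex of $A$-faces in which every arrow of $D$ points to a later block. For $\tau\in Y$, let $D_\tau$ consist of the edges of $R$ between different blocks of $\tau$, directed forward. We claim that
$$\tau\in\Lambda(D_\tau)\subseteq Y .$$
The first relation is clear. For the second, let $\sigma'$ be a vertex of $\Lambda(D_\tau)$, and let $\sigma$ be the vertex of $\tau$ that orders each block as $\sigma'$ does. The two orderings direct all edges of $R$ alike. They therefore direct the edges of every member of $c$ alike, so every member of $c$ admits $\sigma'$.

Hence the complexes $\Lambda(D_\tau)$ cover $Y$. Any intersection of them has the form $\Lambda(D)$, where $D$ consists of directed edges of $R$. By Assertion 2.3(3), it suffices to show that $W_c\cap\Lambda(D)\subseteq\Lambda(D)$ is a homotopy equivalence for each such non-empty intersection.

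Since $\Lambda(D)\ne\emptyset$, the set $D$ has no directed cycle. Start at $d$ and follow arrows of $D$ backwards inside $M$ as long as possible. We reach a variable $z\in M$ that has a $D$-path to $d$ and receives no arrow of $D$ from $M$.

Suppose that $\tau\in\Lambda(D)$ has the block $\{z\}$ directly after a block $B\subseteq M$. No arrow of $D$ joins $B$ and $z$. So the face $\tau^*$ obtained by merging these two blocks lies in $\Lambda(D)$. If moreover $\tau\in W_c$, then $\tau^*\in W_c$. This follows from Lemma 4.2(3) when $B\ne T(\tau)$, and from Lemma 4.3 when $B=T(\tau)$.

We can therefore move $z$ to the left by $|M|-1$ applications of Lemma 3.4, both in $\Lambda(D)$ and in $W_c\cap\Lambda(D)$. Each complex collapses onto its part where $T(\tau)=\{z\}$. These two parts coincide, by Lemma 4.3 with $T=\emptyset$ and the relation $R\le Q$. So the inclusion is a homotopy equivalence. □

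## 5. Solution of the coherence problem

**Lemma 5.1.** *If $\mathbb F$ is convex and has a greatest member $Q$, then $X(\mathbb F)$ is contractible.*

*Proof.* We use induction on $n$. For $n=1$, the complex is a point. Let $n\ge2$, and choose $\alpha$ and $y$ as in Section 4. Let $X_j$ be the subcomplex of cells with at least $j$ variables before $y$, so that $X_0=X(\mathbb F)$.

Fix $j\le n-2$. The complexes $X^A$ with $|A|=j$ are pairwise disjoint. Let $X_j'$ arise from $X_j$ by deleting the cells of $X^A\setminus Z^A$ for all these $A$.

The set $X_j'$ is a subcomplex. Indeed, a cell of $X_j$ outside $X^A$ that has a face in $X^A$ is of the form $\tau^+\times c$ with $\tau\times c\in Z^A$. All its faces in $X^A$ are faces of $\tau\times c$.

By Lemma 4.4 and Assertion 2.3(3), the inclusion $X_j'\subseteq X_j$ is a homotopy equivalence. By Lemma 3.4, $X_j'$ collapses onto $X_{j+1}$. Thus $X(\mathbb F)\simeq X_{n-1}$, the part in which $\{y\}$ is the last block.

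A class that admits an ordering ending with $y$ is described by a pair $(R',S)$. Here $R'$ is the class on $N\setminus\{y\}$ obtained by deleting the last column, and $S$ is the set of parents of $y$. By Assertion 2.1(1), this description is one-to-one, and $(R',S)$ admits $(\sigma',y)$ iff $R'$ admits $\sigma'$. By Assertion 2.1(3), the pairs are ordered componentwise.

Write $Q=(Q',S_Q)$. By convexity, $(R',S)\mapsto(R',S_Q)$ is a closure on $\mathbb F\cap L_\tau$ for every face $\tau$ ending with $\{y\}$. Lemma 2.4(1) gives
$$X_{n-1}\simeq X(\mathbb F'),\qquad\text{where }\mathbb F'=\{R':(R',S_Q)\in\mathbb F\}.$$
The family $\mathbb F'$ is convex and has the greatest member $Q'$. So $X(\mathbb F')$ is contractible by the induction hypothesis. □

**Theorem 5.2.** *For every convex family $\mathbb F$ of classes, the projection*
$$X(\mathbb F)\longrightarrow\Delta(\mathbb F)$$
*is a homotopy equivalence. In particular, $X(\mathbb F)$ is contractible if the convex family $\mathbb F$ has a least or a greatest member.*

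*Proof.* We use induction on $|\mathbb F|$, the empty family being trivial. Choose a maximal member $Q$, and put
$$\mathbb F_1=\mathbb F\setminus\{Q\},\qquad \mathbb F_2=\{R\in\mathbb F:R\le Q\}.$$
These two families and their intersection are convex, and every chain of $\mathbb F$ lies in $\mathbb F_1$ or $\mathbb F_2$.

Over $\mathbb F_1$ and over $\mathbb F_1\cap\mathbb F_2$, the projection is a homotopy equivalence by the induction hypothesis. Over $\mathbb F_2$, it is a map between contractible spaces by Lemma 5.1. Assertion 2.3(3) gives the first claim, and Assertion 2.3(1) gives the second. □

## 6. Consequences

### 6.1. Equivalent structures

A single class is a convex family, so its complex is connected and simply connected. Its two-dimensional cells are squares and hexagons. This gives all relations among the operations that preserve equivalence.

**Corollary 6.1.** *Two equivalent simple structures are connected by constant transpositions and reversals. Any two such transformations can be turned into each other by the following changes:*

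- *inserting or deleting an operation followed by its inverse;*
- *replacing a path along a square or a hexagon of equivalent structures by the complementary path.*

A square arises from two disjoint pairs of consecutive positions. A hexagon arises from the six orders of three consecutive variables.

### 6.2. Intervals of the inclusion order

Let $P<Q$. We write $[P,Q]$ and $(P,Q)$ for the closed and the open interval, and $\mu$ for the Möbius function of the inclusion order. Let $r(P,Q)$ be the number of arrows of $Q$ minus that of $P$. Homology has integer coefficients, and $\tilde H_{-1}(\emptyset)=\mathbb Z$.

Suppose that both classes admit $\tau$. Each group $C$ of $Q$ is then a union of groups of $P$; let $\rho_C$ be their number. Call $\tau$ *balanced* if, for every such $C$, all members of $C$ have the same $P$-neighbours in earlier blocks. In that case, let $s_C$ be the number of variables of earlier blocks that are adjacent to $C$ in $Q$ but not in $P$. Put
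$$j(\tau)=\sum_C(\rho_C-1+s_C).$$

**Lemma 6.2.** *Let $P<Q$ both admit $\tau$. If $\tau$ is not balanced, then $\Delta((P,Q)\cap L_\tau)$ is contractible. If $\tau$ is balanced, then its reduced homology is concentrated in degree $j(\tau)-2$, where it is free of rank $\prod_C(\rho_C-1)!$.*

*Proof.* For $R\in[P,Q]\cap L_\tau$, define $\bar R$ by adding edges as follows. For each group $C$ of $Q$, join all members of $C$ to every variable of an earlier block that is $R$-adjacent to some member of $C$.

By Lemma 2.2, this is a closure on $[P,Q]\cap L_\tau$. If $\bar R=Q$, then $R$ has the same groups as $Q$, so $R=\bar R=Q$. Hence the closure maps the open interval into itself.

If $\tau$ is not balanced, then $P<\bar P<Q$, and $\bar P$ is the least closed element of the open interval. Assertion 2.3 gives contractibility.

If $\tau$ is balanced, then $P$ is closed. A closed element is specified by choosing, for each $C$, a partition of its $\rho_C$ groups and a subset of its $s_C$ possible new neighbours. So the closed elements form a product of partition lattices and Boolean lattices. This is a geometric lattice of rank $j(\tau)$, and its Möbius number has absolute value $\prod_C(\rho_C-1)!$ [17]. By Folkman's theorem [5], the reduced homology of its proper part is free of this rank and lies in degree $j(\tau)-2$. □

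**Theorem 6.3.** *Let $P<Q$ be classes.*

1. *If $\tilde H_{i-2}(\Delta((P,Q)))\ne0$, then $P$ and $Q$ admit a common ordering, and*
$$r(P,Q)\le1+\binom i2 .$$
2. *With $\tau$ running over the balanced faces admitted by both classes,*
$$\mu(P,Q)=\sum_\tau(-1)^{\dim\tau+j(\tau)}\prod_C(\rho_C-1)!\,.$$
*In particular, $\mu(P,Q)=0$ unless some graph of $P$ is a subgraph of some graph of $Q$.*

*Proof.* Put $\Delta=\Delta([P,Q])$ and $X=X([P,Q])$. Let $\Delta'$ consist of the chains that miss $P$ or $Q$, and let $X'$ be the part of $X$ over $\Delta'$.

Closed, half-open and open intervals are convex. By Theorem 5.2 and Assertion 2.3(3), both $X\to\Delta$ and $X'\to\Delta'$ are homotopy equivalences. Therefore
$$H_i(X,X')\cong H_i(\Delta,\Delta')\cong\tilde H_{i-2}(\Delta((P,Q))),$$
where the second isomorphism deletes the two ends of a chain.

The cells of $X$ outside $X'$ are the products $\tau\times c$ in which $c$ contains both $P$ and $Q$. Filtering them by $\dim\tau$ gives a spectral sequence converging to $H_*(X,X')$, with
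$$E^1_{k,j}=\bigoplus_{\substack{\dim\tau=k\\ P,Q\in L_\tau}}\tilde H_{j-2}\big(\Delta((P,Q)\cap L_\tau)\big).\tag{6.1}$$
By Hall's theorem [17], $\mu(P,Q)$ is the reduced Euler characteristic of $\Delta((P,Q))$. So (6.1) and Lemma 6.2 give part 2.

Under the assumption of part 1, they also give a balanced face $\tau$ with $\dim\tau+j(\tau)=i$. Any vertex of $\tau$ is a common ordering.

For a group $C$ of $Q$, abbreviate $m=|C|$, $\rho=\rho_C$ and $s=s_C$, and put $i_C=m+\rho+s-2$. Since $\dim\tau\ge\sum_C(|C|-1)$, we have $\sum_Ci_C\le i$.

Let $e_C$ count the edges of $Q$ that are absent from $P$ and lie inside $C$ or between $C$ and earlier blocks. Then $r(P,Q)=\sum_Ce_C$. Suppose that $e_C>0$, which implies $i_C\ge1$. We distinguish two cases.

I. If $\rho=1$, then $s\ge1$ and $e_C=ms$. Hence
$$1+\binom{i_C}2-e_C=\binom{m-1}2+\binom{s-1}2\ge0 .$$

II. If $\rho\ge2$, then
$$e_C\le ms+\binom m2\le\binom{m+s}2\le\binom{i_C}2 .$$

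In both cases $e_C\le f(i_C)$, where $f(a)=1+\binom a2$. On positive integers, $f$ is increasing and satisfies $f(a)+f(b)\le f(a+b)$. Summing over $C$ gives $r(P,Q)\le f(i)$. □

**Corollary 6.4.** *Let $P<Q$ be classes.*

1. *If no class lies strictly between them, then a graph of $Q$ arises from a graph of $P$ by adding one arrow.*
2. *Any two maximal chains of $[P,Q]$ are connected by a sequence of maximal chains in which consecutive ones differ in a single class.*

*Proof.* Part 1 is Theorem 6.3(1) with $i=1$. It implies that every maximal chain of $[P,Q]$ has $r=r(P,Q)$ steps.

We prove part 2 by induction on $r$. It is trivial for $r\le2$. For $r\ge3$, the case $i=2$ of Theorem 6.3(1) shows that $(P,Q)$ is connected. Two maximal chains sharing a member of $(P,Q)$ are connected by the induction hypothesis, applied below and above that member. Any two comparable members of $(P,Q)$ lie on a common maximal chain. The claim follows. □

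Part 1, together with Corollary 6.1, is Meek's conjecture, first proved in [3]. Part 2 adds that the resulting sequence of classes is unique up to changes of one class at a time.

**Example 6.5.** Let $n=3$, let $P$ have no arrows, and let $Q$ be saturated. The vertices, the edges and the interior of the hexagon contribute $-6$, $0$ and $2$, so $\mu(P,Q)=-4$. As a check, there are three classes with one arrow and six with two, which gives $-(1-3+6)=-4$.

**Example 6.6.** Let $P$ and $Q$ be the classes of $(\{a\},\{b\},\{v,w\})$ and $(\{a\},\{b\},\{a,b,v,w\})$, so that $r(P,Q)=4$. Their common faces are those of the square $(\{a,b\},\{v,w\})$.

In (6.1), the groups $E^1_{0,2}$, $E^1_{1,2}$ and $E^1_{2,2}$ have ranks $0$, $2$ and $1$, and no face has dimension above two. Hence $\tilde H_1(\Delta((P,Q)))\ne0$. The bound of Theorem 6.3(1) is thus attained for $i=3$. Since this homology lies below the top degree, the inclusion order is in general not Cohen–Macaulay.

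### 6.3. Search spaces

Call a real-valued score $s$ on classes *consistent for $P$* if $s(R)>s(R')$ in each of the following cases:

- (a) $P\le R$ and $P\not\le R'$;
- (b) $P\le R<R'$.

The BIC score has this property with probability tending to one, provided the data are independent samples from a strictly positive distribution whose independencies are exactly those of $P$; see [3].

**Corollary 6.7.** *If $s$ is consistent for $P$, then $X(\{R:s(R)\ge t\})$ is empty or contractible for every real $t$.*

*Proof.* Suppose that the family contains the saturated class. Then the fibre over every face is a cone, and Lemma 2.4(2) shows that the complex is homotopy equivalent to $\Pi$.

Otherwise, all members of the family lie above $P$ by (a). By (b), the family is then empty, or convex with least member $P$. Theorem 5.2 applies. □

Without a true structure, we can still compare searching over classes with searching over orderings.

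**Corollary 6.8.** *Let $\pi$ be a strictly positive distribution, and let $\mathbb D$ be a downward closed family of classes. Let $\mathbb F$ consist of the members of $\mathbb D$ that represent $\pi$, and let $\Pi(\mathbb F)$ be the complex of faces admitted by some member of $\mathbb F$. Then*
$$\Pi(\mathbb F)\simeq X(\mathbb F)\simeq\Delta(\mathbb F).$$
*In particular, the reduced homology of $\Delta(\mathbb F)$ vanishes in degrees above $n-2$.*

*Proof.* The family $\mathbb F$ is convex, which gives the second equivalence.

Since $\pi$ is positive, the graphs with a given ordering that represent $\pi$ are closed under intersection [14]. The $\tau$-uniform graphs are also closed under intersection. So $\mathbb F\cap L_\tau$ is empty or has a least member, and Lemma 2.4(2) gives the first equivalence.

The last claim holds because $\Pi(\mathbb F)$ is a subcomplex of a polytope of dimension $n-1$. □

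For general positive distributions, these spaces can be arbitrarily far from contractible.

**Proposition 6.9.** *For every non-empty finite simplicial complex $\Gamma$, there is a strictly positive distribution $\pi$ on some number $n$ of binary variables with the following property. If $\mathbb F$ consists of the classes that represent $\pi$ with columns of size at most $n-1$, then $X(\mathbb F)\simeq\Gamma$.*

*Proof.* Let $N$ be the disjoint union of the set of vertices and the set of facets of $\Gamma$. Call a pair *incident* if it consists of a facet and one of its vertices. For $x\in\{0,1\}^N$, let $\pi(x)$ be proportional to $\exp\sum x_ax_b$, where the sum runs over all non-incident pairs. Two disjoint non-empty sets are independent given the remaining variables iff all pairs between them are incident.

Having no column equal to $N$ is a downward closed property of classes. This follows from Assertion 2.1(3), applied to the last variable. By Corollary 6.8, it suffices to determine $\Pi(\mathbb F)$.

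Let $\Sigma$ be the simplicial complex generated by the sets $U\cup\Psi$, where $\Psi$ is a non-empty set of facets and $\emptyset\ne U\subseteq\bigcap\Psi$. We claim that $\tau\in\Pi(\mathbb F)$ iff the last block $B$ of $\tau$ lies in $\Sigma$.

Let $R\in\mathbb F$ admit $\tau$. If $B$ has several groups, then one of them is independent of the rest of $B$ given $N\setminus B$. If $B$ is one group, then some $a\notin B$ is not adjacent to it, and $a$ is independent of $B$ given the remaining variables. In both cases $B\in\Sigma$.

Conversely, let $B\subseteq U\cup\Psi$. If $B$ meets both parts, delete from the complete graph the edges between $B\cap U$ and $B\cap\Psi$. Otherwise, delete the edges between $B$ and one variable of the other part. The resulting graph is $\tau$-uniform, and its class lies in $\mathbb F$. This proves the claim.

For a non-empty $F\in\Sigma$, let $\Pi_F$ consist of the faces whose last block is contained in $F$. It is contractible, since Lemma 3.4 moves any chosen $x\in F$ to the end. Also, $\Pi_F\cap\Pi_{F'}=\Pi_{F\cap F'}$, where $\Pi_\emptyset=\emptyset$. So $\Pi(\mathbb F)$ and $\Sigma$ have covers with the same nerve and with contractible non-empty intersections. By the nerve theorem [1], $\Pi(\mathbb F)\simeq\Sigma$.

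Finally, the simplices of $\Sigma$ with a given non-empty set $\Psi$ of facets are the sets $U\cup\Psi$ with $U\subseteq\bigcap\Psi$. Pair them by adding or removing a fixed vertex of $\bigcap\Psi$. Removing the pairs in order of decreasing $|\Psi|$, and then of decreasing dimension, collapses $\Sigma$ onto $\Gamma$. □

## Conclusions

Local operations were known to connect equivalent structures and structures related by inclusion. We have shown that, on every convex family of classes, they reproduce the whole homotopy type of the inclusion order. This determines the relations among the operations and the Möbius function of the order. It also makes Meek's conjecture the first of a sequence of bounds, one for each homological degree.

Two questions remain. Theorem 6.3 gives the Euler characteristic of each interval and restricts its homology, but does not determine the individual groups in general. We also do not know whether a similar theorem holds for models with hidden variables.
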